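# The cost of a nonlinearity in low-rank solutions of parametrized semilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a componentwise nonlinearity adds to the cost of a low-rank solution. The setting is that of affinely parametrized, uniformly elliptic systems on uniform grids in one or two dimensions, with a monotone nonlinearity $g$ and solutions having $s$ bounded spatial derivatives. Suppose that the load has rank at most $r$ and that the solution matrix is within $\tau$ of rank $r$ in the energy norm. For every smooth $g$ and every $k\ge2$, we construct a reduced model of rank $r$ with error $O(\tau^{sk/(sk+1)})$. Its size and its cost per parameter are $O(r^k)$ up to logarithms, and nothing is assumed about the rank of the nonlinear term. We also prove unconditional worst-case lower bounds on the number of bits in any reduced model. For $g(t)=t^3$ and error $\tau^\theta$, size $r^2$ suffices up to $\theta=2s/(2s+1)$. The optimal size is then $r^3$ up to $\theta=3s/(3s+1)$, and $r^4$ beyond. For some entire $g$, all the upper bounds with $k\ge 3$ are sharp, and error $O(\tau)$ cannot be guaranteed at any polynomial size.

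## 1. Introduction

We consider the parametrized system
$$
A(\xi)x(\xi)+g(x(\xi))=b(\xi),\qquad \xi\in\{\xi^1,\dots,\xi^n\},\tag{1.1}
$$
where $A(\xi)\in\mathbb R^{m\times m}$ discretizes a diffusion operator and the nondecreasing function $g$ acts componentwise. The matrix $X=[x(\xi^1),\dots,x(\xi^n)]$ is often close to a matrix of small rank $r$. One would then like to compute it at a cost proportional to $m+n$ and to a small power of $r$.

For linear systems, one step of a low-rank solver costs $O((m+n)r^2)$; see, e.g., [9]. Nonlinear systems were treated by Giraldi and Nouy [8] with a truncated Newton method, and by Sutti and Vanzan [15] with Riemannian optimization. In [15], the energy of a cubic nonlinearity is evaluated exactly in $O((m+n)r^4)$ operations. That work leaves two questions open: whether the factor $r^4$ can be reduced without losing accuracy, and how to treat nonlinearities that are not polynomials.

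The usual remedy in model reduction is to sample the nonlinear term, as in empirical interpolation [2] and its discrete variant DEIM [3]. The resulting error bounds involve the approximability of $g(X)$ in the Euclidean norm [4], which is a separate hypothesis. Choi, Coombs and Anderson [5] observed, for time-dependent problems, that the equation itself supplies a basis for the nonlinear term. For (1.1), however, the identity $g(x)=b-Ax$ gives control only in a discrete $H^{-1}$ norm, and passing to nodal values costs the inverse of the mesh size. Sampling theorems for general Lipschitz nonlinearities [7] contain an additive error, on which the sample size depends polynomially.

Lower bounds are known for related tasks. Sarlos et al. [13] prove conditional hardness of low-rank approximation for entrywise functions of a matrix product. Li, Wang and Woodruff [11] bound the memory needed to evaluate $\ell_p$ norms on a subspace, and find that the polynomial case is exceptional. Rim and Welper [12] give performance bounds for reduced models of transport problems. To our knowledge, it was not known what the approximability of $X$ alone implies about the cost of a semilinear elliptic system.

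### 1.1. Contributions

We answer both questions of [15] in terms of a trade-off between cost and accuracy. We work on uniform grids in dimension one or two, assume $s\ge1$ bounded spatial derivatives, and take loads of rank at most $r$. Let $\tau$ bound the best rank-$r$ error of $X$ in the energy norm, and put
$$
\theta_k=\frac{sk}{sk+1}.
$$
Logarithmic factors are omitted in this overview.

The first contribution is a method for every smooth monotone $g$. Given a best rank-$r$ basis and $k\ge2$, it attains the error $O(\tau^{\theta_k})$ with $O(r^k)$ operations per parameter, uniformly in the mesh (Theorem 4.2). The method samples local weighted sums of the nonlinear term and evaluates them by local Taylor expansions. With $k=2$, it reaches $\tau^{2s/(2s+1)}$ at the cost of a linear problem. When no basis is given, we obtain a solver of rank $O(r)$ and total cost $O((m+n)r^k)$, accurate outside a prescribed expected fraction of the columns (Theorem 4.3).

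The second contribution is a lower bound on the size of arbitrary reduced models, which shows that the exponents $\theta_k$ are true thresholds (Theorem 5.1). For the cubic nonlinearity of [15], the two results and the classical tensor method give the following picture.

| Required error $O(\tau^\theta)$ | Optimal worst-case size |
|---|---|
| $0<\theta\le\theta_2$ | at most $r^2$ |
| $\theta_2<\theta\le\theta_3$ | $r^3$ |
| $\theta_3<\theta\le1$ | $r^4$ |

Thus the $r^4$ numbers of the exact factorization cannot in general be compressed if quasi-optimal accuracy is required. For $g(t)=\max(t,0)$ and $s=1$, size $r^2$ suffices for $\theta\le1/2$, and no polynomial size suffices for $\theta>1/2$.

### 1.2. Outline of the paper

Section 2 states the assumptions and the main theorem. Section 3 shows in which sense the nonlinear term has low rank. Section 4 gives the algorithm and its analysis, and Section 5 proves the lower bounds. Section 6 concludes. Two appendices contain local polynomial estimates and the bit counts.

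### 1.3. Notation

Let $D\in\{1,2\}$ and let $1/h\ge2$ be an integer. Set $\Omega=h\mathbb Z^D\cap(0,1)^D$, $\bar\Omega=h\mathbb Z^D\cap[0,1]^D$ and $m=|\Omega|$. Vectors in $\mathbb R^m$ are grid functions, extended by zero outside $\Omega$. Products, powers and scalar functions act nodewise. With $K$ the three-point or five-point negative Laplacian, define
$$
(u,v)=h^D\sum_\Omega uv,\qquad \|v\|_0^2=(v,v),\qquad \|v\|_1^2=(Kv,v),\qquad \|v\|_{-1}^2=(K^{-1}v,v).
$$
Then $\|v\|_{-1}\le\|v\|_0\le\|v\|_1$, and $\|v\|_1^2$ is $h^D$ times the sum of the squared difference quotients over all edges. Distances between grid functions refer to $\|\cdot\|_1$, and $\|\cdot\|$ is the Euclidean norm. Constants $C$ may depend on $g,s,k$ and on the quantities $p,M,d$ below. They never depend on $h$, $n$, $r$ or $\tau$.

## 2. Problem formulation

Let $g:\mathbb R\to\mathbb R$ be nondecreasing and locally Lipschitz. We take
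$$
A(\xi)=A_0+\sum_{i=1}^p\xi_iA_i,\qquad b(\xi)=\sum_{j=1}^q\xi_{p+j}b_j,\qquad \xi\in\Gamma=\{\xi^1,\dots,\xi^n\}\subset[-1,1]^{p+q}.
$$
Since $\Gamma$ is arbitrary, this covers every load matrix of rank $q$.

**Assumption 1 (Ellipticity).** For every $\xi\in\Gamma$, the matrix $A(\xi)$ is symmetric and $M^{-1}K\preceq A(\xi)\preceq MK$.

Under this assumption (1.1) has a unique solution.

**Assumption 2 (Spatial regularity).** For every $\xi\in\Gamma$, the difference quotients of $x(\xi)$ of orders $1,\dots,s$ along the grid lines of $\bar\Omega$ are bounded by $M$.

For $s=1$, this is just a bound on the gradient. Let $\mu$ be a probability measure on $\Gamma$. As in [15], errors are measured in the norm
$$
\|X\|_{\mathcal P}^2=\sum_{\xi\in\Gamma}\mu(\xi)\|x(\xi)\|_1^2 .
$$
We write $\tau_r(X)$ for the distance in this norm from $X$ to the matrices of rank at most $r$.

A low-rank method represents $x(\xi)$ as $Uc(\xi)$ and computes $c(\xi)$ from a summary of the system. We count the bits in that summary.

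**Definition 1 (Reduced model).** A *decoder* is any map $(\omega,\xi)\mapsto c_\omega(\xi)\in\mathbb R^R$, where $\omega$ is a finite bit string. A *reduced model of rank $R$* is a pair $(U,\omega)$ with $U\in\mathbb R^{m\times R}$. Its *size* is the length of $\omega$. Its *error* is the $\mathcal P$-distance from $X$ to the matrix with columns $Uc_\omega(\xi)$.

The decoder may depend on $g$, the grid, $\Gamma$, $\mu$ and all the stated bounds, but not on the $A_i$ or the $b_j$. The pair $(U,\omega)$ may depend on the system in any way, and $U$ is not counted. Galerkin tensors, DEIM, empirical quadrature and networks that predict $c(\xi)$ all fit this definition when stored in finite precision.

Let $H\ge3$ bound $m$, $r$, $1/\tau$ and the absolute values of the entries of all $A_i$ and $b_j$.

**Definition 2 (Rank exponent).** Fix $D$ and $s$. For $0<\theta\le1$, let $\rho_g(\theta)\in[2,\infty]$ be the infimum of all $\rho\ge2$ with the following property. For all $p$ and $M$ there are decoders and a constant $C$ such that every system satisfying Assumptions 1 and 2, with $q\le r$ and $\tau_r(X)\le\tau\le1$, has a reduced model of rank $r$ with
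$$
\text{error}\le C\tau^\theta,\qquad \text{size}\le Cr^\rho(\log H)^C .
$$

We do not distinguish exponents below 2, because the Galerkin matrix of a linear problem already has $r^2$ entries.

**Theorem 2.1.** *Let $D\in\{1,2\}$, let $s,k\ge1$ be integers, and let $g$ be nondecreasing.*

(a) *If $g^{(sk-1)}$ exists and is locally Lipschitz, then $\rho_g(\theta)\le\max\{2,k\}$ for $\theta\le\theta_k$.*

(b) *Let $k\ge2$ and $g\in C^{k+1}$. Suppose that for some $t_0$ we have $g^{(j)}(t_0)=0$ for $2\le j<k$ and $g^{(k)}(t_0)\ne0$. Then $\rho_g(\theta)\ge k+1$ for $\theta>\theta_k$.*

(c) *If $g(t)=\max(t,0)^k$, then $\rho_g(\theta)=\infty$ for $\theta>\theta_k$.*

(d) *If $g$ is a polynomial of degree $d\ge1$, then $\rho_g(\theta)\le d+1$ for all $\theta\le1$.*

Part (d) is the classical precomputation of the Galerkin tensor (see, e.g., [14]) and is included for completeness.

**Corollary 2.2.**

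(i) *For $g(t)=t^3$, the exponent $\rho_g$ equals $2$ on $(0,\theta_2]$, $3$ on $(\theta_2,\theta_3]$, and $4$ on $(\theta_3,1]$.*

(ii) *For $g(t)=\max(t,0)$ and $s=1$, it equals $2$ on $(0,1/2]$ and $\infty$ on $(1/2,1]$.*

(iii) *There is an increasing entire $g$ with $\rho_g=k$ on $(\theta_{k-1},\theta_k]$ for every $k\ge3$, and $\rho_g(1)=\infty$.*

*Proof.* For (i), use (a) and (d), and apply (b) with $(k,t_0)=(2,1)$ and $(3,0)$. For (ii), use (a) and (c) with $k=1$. For (iii), the Weierstrass theorem gives an entire $f$, real on $\mathbb R$, with a zero of exact order $k-1$ at each integer $k\ge2$. Take $g'=e^f$. Then (b) applies for every $k\ge2$ with $t_0=k$, and (a) gives the upper bounds. ∎

## 3. Low-rank approximability of the nonlinear term

Throughout Sections 3 and 4, Assumptions 1 and 2 hold and $g$ is as in Theorem 2.1(a). Assumption 2 gives $\|x(\xi)\|_\infty\le M$ and $\|x(\xi)\|_1\le C$. We multiply $g'$ by a smooth nonnegative cutoff equal to 1 on $[-M,M]$, keeping $g(0)$. This does not change the solutions, and it makes $g,\dots,g^{(sk-1)}$ globally Lipschitz.

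Fix $\xi$ and write $F(u)=Au+g(u)-b$. Then
$$
(F(u)-F(v),u-v)\ge M^{-1}\|u-v\|_1^2,\qquad \|F(u)-F(v)\|_{-1}\le L\|u-v\|_1,\tag{3.1}
$$
with $L=M+\operatorname{Lip}g$. Let $V\ne\{0\}$ be a subspace of dimension at most $r$, where $r\ge q$. Define $Jf\in V$ by $(KJf,v)=(f,v)$ for all $v\in V$. The Galerkin solution $u_V\in V$ solves $JF(u_V)=0$, and Céa's argument gives
$$
\|u_V-x\|_1\le ML\operatorname{dist}(x,V).\tag{3.2}
$$
In particular $\|u_V\|_1\le R_0$ for a constant $R_0$. With $\alpha=1/(ML^2)$, the map $u\mapsto u-\alpha JF(u)$ is a contraction on $V$ with factor $\lambda=(1-(ML)^{-2})^{1/2}<1$.

We now introduce a norm between $\|\cdot\|_{-1}$ and $\|\cdot\|_0$ whose coordinates are local. Let $0<\eta\le1/2$ and $\nu=\lceil\eta/h\rceil$. The functions
$$
\varphi_a(\zeta)=\prod_{j=1}^D\max\{0,\,1-|\zeta_j/(\nu h)-a_j|\},\qquad a\in\mathbb Z^D,
$$
sum to 1, and each changes by at most $h/\eta$ along an edge. The grid points where $\varphi_a>0$ form a cube of side $(2\nu-2)h<2\eta$. Let $I_a$ be its intersection with $\Omega$, and discard the empty $I_a$. Each node lies in at most $2^D$ of these sets.

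Let $K_a$ be the principal submatrix of $I+\eta^2K$ on $I_a$. Put $m'=\sum_a|I_a|\le2^Dm$, and define $T,\widetilde T:\mathbb R^m\to\mathbb R^{m'}$ blockwise by
$$
(Tf)_a=h^{D/2}K_a^{-1/2}f|_{I_a},\qquad (\widetilde Tv)_a=h^{D/2}K_a^{1/2}(\varphi_av)|_{I_a}.
$$
The next lemma is a form of the standard estimates for overlapping Schwarz methods [16].

**Lemma 3.1 (Localization).** *For all $f,v\in\mathbb R^m$ we have $(\widetilde Tv)^\top Tf=(v,f)$, and*
$$
\|\widetilde Tv\|\le C\|v\|_1,\qquad \|Tf\|\le C\|f\|_0,\qquad \|Tf\|\le C\eta^{-1}\|f\|_{-1},
$$
*with $C$ independent of $\eta$.*

*Proof.* The identity follows from $\sum_a\varphi_a=1$. The product rule on each edge and the bounded overlap give
$$
\|\widetilde Tv\|^2=\sum_a\big(\|\varphi_av\|_0^2+\eta^2\|\varphi_av\|_1^2\big)\le C\big(\|v\|_0^2+\eta^2\|v\|_1^2\big).
$$
The second bound follows from $K_a\succeq I$.

For the third, let $w_a=K_a^{-1}f|_{I_a}$, extended by zero. Then
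$$
\|Tf\|^2=\Big(f,\sum_aw_a\Big)=\sum_a\big(\|w_a\|_0^2+\eta^2\|w_a\|_1^2\big).
$$
By the bounded overlap, $\|\sum_aw_a\|_1^2\le C\sum_a\|w_a\|_1^2\le C\eta^{-2}\|Tf\|^2$. Hence $\|Tf\|^2\le C\eta^{-1}\|f\|_{-1}\|Tf\|$. ∎

In the spirit of [5], we take the space for the nonlinear term from the equation:
$$
Y=\widetilde TV+T\Big(\operatorname{span}\{b_1,\dots,b_q\}+\sum_{i=0}^pA_iV\Big),\qquad \dim Y\le(p+3)r.
$$
Given $V$, this space depends neither on $g$ nor on $\xi$.

**Proposition 3.2.** *The Euclidean distance from $Tg(u_V)$ to $Y$ is at most $C\eta^{-1}\operatorname{dist}(x,V)$.*

*Proof.* The vector $T(b-Au_V)$ lies in $Y$ and differs from $Tg(u_V)$ by $T(F(u_V)-F(x))$. Apply Lemma 3.1, (3.1) and (3.2). ∎

## 4. Low-rank computations

### 4.1. Local expansions of the nonlinearity

A coordinate of $Tg(u)$ involves a whole patch $I_a$, so it is too expensive to evaluate exactly. On that patch, however, the solution is close to a polynomial with a bounded number of coefficients.

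Translate the cube $\{\varphi_a>0\}$, if necessary, to a grid cube $Q_a$ with $I_a\subset Q_a\subset\bar\Omega$. These cubes still have bounded overlap. Let $\bar u_a$ be the mean of $u$ over $Q_a$. Let $\pi_a$ be the $\ell^2(Q_a)$-orthogonal projection onto polynomials of degree less than $s$ in each variable. Set $w_1=\pi_au-\bar u_a$ and $w_2=u-\pi_au$, and define
$$
G_a(u)=\sum_{\substack{i+j<sk\\ j<k}}\frac{g^{(i+j)}(\bar u_a)}{i!\,j!}\,w_1^iw_2^j,\qquad z(u)_a=h^{D/2}K_a^{-1/2}G_a(u)|_{I_a}.\tag{4.1}
$$

Let $u=Uc$, where $U$ is a $\|\cdot\|_1$-orthonormal basis of $V$. The mean $\bar u_a$ is a linear form in $c$. So are the at most $s^D$ coefficients of $w_1$ in an orthonormal polynomial basis. In any one coordinate of $z(u)$, the factor of $g^{(i+j)}(\bar u_a)$ is a polynomial of degree $i$ in these coefficients and of degree $j<k$ in $c$. Therefore *one coordinate of $z(Uc)$ can be stored with $O(r+r^{k-1})$ numbers and evaluated in as many operations*.

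**Lemma 4.1.** *If $\|u\|_1\le R_0$, then $\|z(u)-Tg(u)\|\le C\big(\eta^{sk}+\eta\|u-x\|_1\big)$.*

*Proof.* Let $e=u-x$, and let $E_a=|e-\bar e_a|+|\pi_ae-\bar e_a|$ on $Q_a$. Lemma A.1(i) and (ii) give
$$
|w_1|\le C\eta+E_a,\qquad |w_2|\le C\eta^s+E_a .
$$
The Taylor remainder of order $sk$ is at most $C|w_1+w_2|^{sk}$. Every lower-order term omitted from (4.1) has a bounded coefficient and contains $w_2^k$. Hence
$$
|g(u)-G_a(u)|\le C\Big(\eta^{sk}+\sum_{j=1}^{sk}E_a^j\Big)\quad\text{on }Q_a .
$$
By Lemma A.1(i) and (iii) and the bounded overlap,
$$
\sum_ah^D\sum_{Q_a}E_a^{2j}\le C\eta^2\sum_a|e|_{1,Q_a}^{2j}\le C\eta^2\|e\|_1^{2j}.
$$
The claim follows from $K_a\succeq I$, $\sum_ah^D|I_a|\le2^D$ and $\|e\|_1\le C$. ∎

### 4.2. A sampled gradient method

Let $P$ be the orthogonal projector onto $Y$, and let $\mathbf e_i$ be the canonical vectors of $\mathbb R^{m'}$. Define the probabilities
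$$
\mathsf p_i=\frac{\|P\mathbf e_i\|^2}{2\dim Y}+\frac1{2m'} .
$$
Let $\widetilde T^*$ be the adjoint of $\widetilde T:(V,\|\cdot\|_1)\to\mathbb R^{m'}$. By Lemma 3.1 and the inclusion $\widetilde TV\subset Y$,
$$
\widetilde T^*T=J,\qquad \widetilde T^*P=\widetilde T^*,\qquad \|\widetilde T^*y\|_1\le C\|y\|.\tag{4.2}
$$
Let $\Pi$ be the projection onto the ball $\|u\|_1\le R_0$ in $V$.

**Algorithm 1.** Draw lists $\mathcal I_0,\dots,\mathcal I_{t_*-1}$ of $n_s$ indices each, all independently from $\mathsf p$. The same lists serve all parameters. For each $\xi$, start from $u_0=0$ and $y_0=0$, iterate
$$
\begin{aligned}
y_{t+1}&=y_t+\frac1{n_s}\sum_{i\in\mathcal I_t}\frac{(z(u_t)-y_t)_i}{\mathsf p_i}\,P\mathbf e_i,\\
u_{t+1}&=\Pi\Big(u_t-\alpha\big[J(A(\xi)u_t-b(\xi))+\widetilde T^*y_{t+1}\big]\Big),
\end{aligned}
$$
and return the coordinates of $\hat x(\xi)=u_{t_*}$ in the basis $U$.

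The first line is the iterated Monte Carlo projection of Wasilkowski and Woźniakowski [17] and Krieg [10], applied to a moving target. The second is a preconditioned gradient step.

In operation counts, we assume that each $A_i$ can be applied in $O(m)$ operations and that a value of $g^{(j)}$ costs one operation. We put $\kappa=\max\{2,k\}$.

**Theorem 4.2.** *Under the standing assumptions of Section 3, there are constants $\eta_0,C>0$ with the following property. For $\eta\le\eta_0$, Algorithm 1 with suitable $n_s=O(r)$ and $t_*=O(\log(1/\eta))$ satisfies, for every $\xi\in\Gamma$,*
$$
\big(\mathbb E\|\hat x(\xi)-x(\xi)\|_1^2\big)^{1/2}\le C\big(\eta^{-1}\operatorname{dist}(x(\xi),V)+\eta^{sk}\big).\tag{4.3}
$$
*The setup takes $O(mr^\kappa\log(2m)\log(1/\eta))$ operations and produces $O(r^\kappa\log(1/\eta))$ numbers. Each parameter then takes $O(r^\kappa\log(1/\eta))$ operations.*

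*Proof.* Let $\Delta=\eta^{-1}\operatorname{dist}(x,V)+\eta^{sk}$, $z_*=Tg(u_V)$ and $\gamma^2=2\dim Y/n_s$, with $\gamma\le1$. Set
$$
e_t^2=\mathbb E\|u_t-u_V\|_1^2,\qquad f_t^2=\mathbb E\|y_t-z_*\|^2 .
$$

*The sampling error.* Since $y_t\in Y$, the conditional mean of $y_{t+1}$ given the earlier lists is $Pz(u_t)$. Write $y_{t+1}=Pz(u_t)+\varepsilon_t$. The conditional mean square of $\varepsilon_t$ is at most
$$
\frac1{n_s}\sum_i\frac{\|P\mathbf e_i\|^2}{\mathsf p_i}(z(u_t)-y_t)_i^2\le\gamma^2\|z(u_t)-y_t\|^2 .
$$
Lemmas 3.1 and 4.1 and (3.2) give $\|z(u_t)-z_*\|\le C(\|u_t-u_V\|_1+\Delta)$. Therefore
$$
(\mathbb E\|\varepsilon_t\|^2)^{1/2}\le\gamma\big(f_t+C(e_t+\Delta)\big).
$$

*The recursion.* We have
$$
y_{t+1}-z_*=P(z(u_t)-z_*)+(Pz_*-z_*)+\varepsilon_t,
$$
and the middle term has norm at most $C\Delta$ by Proposition 3.2. By (4.2), the bracket in the update of $u_t$ equals
$$
JF(u_t)+\widetilde T^*\big(z(u_t)-Tg(u_t)\big)+\widetilde T^*\varepsilon_t .
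$$
The projection $\Pi$ is nonexpansive and fixes $u_V$. Using the contraction property and Lemma 4.1, we obtain a constant $C_1$, independent of $\eta$ and $\gamma$, with
$$
\begin{aligned}
e_{t+1}&\le\big(\lambda+C_1(\eta+\gamma)\big)e_t+C_1\gamma f_t+C_1\Delta,\\
f_{t+1}&\le C_1e_t+\gamma f_t+C_1\Delta .
\end{aligned}
$$
Put $\beta=(1-\lambda)/(4C_1)$. Choose constants $\eta_0\le1/2$ and $\gamma_0\le 1$ with $\eta_0+\gamma_0\le\beta$ and $(C_1+\beta)\gamma_0\le\beta/2$. We can ensure $\gamma\le\gamma_0$ with $n_s=O(r)$, and then
$$
e_{t+1}+\beta f_{t+1}\le\tfrac{1+\lambda}2\,(e_t+\beta f_t)+C\Delta .
$$
Since $e_0+\beta f_0\le C$ and $\Delta\ge\eta^{sk}$, we have $e_{t_*}\le C\Delta$ after $O(\log(1/\eta))$ steps. With (3.2), this proves (4.3).

*The cost.* Each $I_a$ is a box, so $K_a$ is diagonalized by the discrete sine transform. Thus $T$ and $\widetilde T$ can be applied in $O(m\log(2m))$ operations. Orthonormal bases of $V$ and $Y$, and the representations of $JA_i$, $Jb_j$ and $\widetilde T^*$ in them, cost $O(mr^2\log(2m))$ operations. These representations have $O(r^2)$ entries.

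For each of the $O(rt_*)$ sampled indices we store $1/\mathsf p_i$, one row of the basis of $Y$, and one coordinate of $z$ as in Section 4.1. The last item requires one row of $K_a^{-1/2}$ and $O(r+r^{k-1})$ sums over a patch. One step of the iteration then costs $O(r^2+r^k)$. ∎

Suppose that $V$ is the column space of a best rank-$r$ approximation and that $\tau_r(X)\le\tau\le1$. Choose
$$
\eta=\eta_0\tau^{1/(sk+1)}.\tag{4.4}
$$
Squaring (4.3) and averaging over $\mu$ bounds the expected squared $\mathcal P$-error by $C\tau^{2\theta_k}$. Some outcome of the sampling attains this bound. Appendix B shows that its data can be rounded to $O(r^\kappa\log^3H)$ bits in total. This proves Theorem 2.1(a).

### 4.3. Computing the basis

A basis can be obtained from a few random columns. The proof uses the leave-one-out argument for leverage scores, as in [6].

**Theorem 4.3.** *Under the standing assumptions of Section 3, suppose that $r\ge q$ and $\tau\le1$ are given with $\tau_r(X)\le\tau$, and let $0<\delta<1$. A randomized algorithm computes a factored matrix of rank at most $\lceil8r/\delta\rceil$ in*
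$$
O\big((m+n)(r/\delta)^\kappa\log(2m)\log(2/\tau)\big)
$$
*operations. The expected $\mu$-measure of the columns whose error exceeds $C\delta^{-1}\tau^{\theta_k}$ is at most $\delta$.*

*Proof.* The contraction of Section 3 with $V=\mathbb R^m$ gives $x^\sharp(\xi)$ with $\|x^\sharp(\xi)-x(\xi)\|_1\le\tau$ in $O(m\log(2m)\log(2/\tau))$ operations. Draw $n_0=\lceil8r/\delta\rceil$ parameters independently from $\mu$. Let $x_1,\dots,x_{n_0}$ be the corresponding values of $x^\sharp$, and let $V$ be their span (or any line, if they all vanish). Run Algorithm 1 with (4.4). The cost follows from Theorem 4.2.

Let $x_0=x^\sharp(\xi)$ for a further independent $\xi\sim\mu$. Use coordinates in which $\|\cdot\|_1$ is Euclidean, and set
$$
G=\sum_{i=0}^{n_0}x_ix_i^\top,\qquad \beta=32\tau^2/\delta,\qquad l_i=x_i^\top(G+\beta I)^{-1}x_i .
$$
For every subspace $V_r$ of dimension at most $r$,
$$
\sum_il_i=\operatorname{Tr}\big(G(G+\beta I)^{-1}\big)\le r+\beta^{-1}\sum_i\operatorname{dist}(x_i,V_r)^2 .
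$$
Take $V_r$ optimal for $X$. By symmetry, $\mathbb E\,l_0\le r/(n_0+1)+4\tau^2/\beta\le\delta/4$.

The Sherman–Morrison formula gives $l_0=w/(1+w)$, where
$$
w=x_0^\top(G-x_0x_0^\top+\beta I)^{-1}x_0\ge\operatorname{dist}(x_0,V)^2/\beta .
$$
So $\operatorname{dist}(x_0,V)^2>\beta$ forces $l_0>1/2$, which has probability at most $\delta/2$. Outside this event, (4.3) bounds the conditional root mean square error by $C\delta^{-1/2}\tau^{\theta_k}$. Markov's inequality at level $\delta/2$ completes the proof. ∎

**Remark 4.1.** If $\tau_r(X)\le C\exp(-cr^\beta)$ for some $\beta>0$, the loss from $\tau$ to $\tau^{\theta_2}$ in this bound is recovered by multiplying the rank by $\theta_2^{-1/\beta}$. In this regime every smooth monotone nonlinearity has the same order of cost as a linear problem.

## 5. Lower bounds

The construction uses a familiar effect from homogenization. An oscillation of amplitude $h^s$, passed through a nonlinearity of order $k$, produces a local mean of size $h^{sk}$. The fluctuation about this mean is smaller in $\|\cdot\|_{-1}$ by almost a factor $h$. Hence the solution has low rank to a precision much finer than the mean. We arrange for the mean to be an arbitrary signed sum of monomials in the parameters. The encoding of bits in ridge functions on the Boolean cube is in the spirit of [11].

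**Theorem 5.1.** *Let $\theta_k<\theta\le1$. Assume either*

(A) *$g$ is as in Theorem 2.1(b), and $d=k$; or*

(B) *$g(t)=\max(t,0)^k$, and $d\ge2$ is any integer.*

*There are constants $M$ and $C'$ such that the following holds for every $C_0$ and all sufficiently large $\ell$. Put $r=2\ell+1$ and $N=\binom\ell d$. There is a family of systems with $A=K$ and $q\le r$, sharing the same grid, $\Gamma$, $\mu$ and $\tau\le1$, such that:*

1. *Every member satisfies Assumption 2 and $\tau_r(X)\le\tau$, and one can take $H,n\le r^{C'}$.*
2. *For every decoder with $R\le N/(2\log_2(N+1))$, some member has no reduced model with error at most $C_0\tau^\theta$ and size less than $\ell N/2-1$.*

Since $d\ge2$, the choice $R=r$ is allowed for large $\ell$. Moreover $\ell N\ge cr^{d+1}$ and $\log H=O(\log r)$. Thus Theorem 5.1 implies Theorem 2.1(b) and (c). The bound persists even if the rank of the model is raised to a small multiple of $r^d/\log r$.

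We use two elementary facts. For any diagonal $\Lambda\succeq0$,
$$
\|(K+\Lambda)^{-1}f\|_1\le\|f\|_{-1},\qquad \|(K+\Lambda)^{-1}f\|_\infty\le\|f\|_\infty/8.\tag{5.1}
$$
The second inequality is the discrete maximum principle with the barrier $\zeta_1(1-\zeta_1)/2$.

Call $n_1$ consecutive nodes in the first coordinate direction a *run* of length $n_1$. If $f$ is supported on disjoint runs of length $n_1$ and has zero sum on each, then
$$
\|f\|_{-1}\le n_1h\|f\|_0.\tag{5.2}
$$
Indeed, in $(f,w)$ we may subtract from $w$ its first value on each run. On the union of the runs, the result has $\|\cdot\|_0$-norm at most $n_1h\|w\|_1$.

*Proof of Theorem 5.1.*

**Step 1: Parameters and grid.** Take $\xi\in\{\pm1\}^\ell$, with one further coordinate equal to 1 for the constant part of the load. Choose $\mu$ so that the monomials $\xi^S=\prod_{j\in S}\xi_j$ with $|S|\le d$ are orthonormal. Any $2d$-wise independent distribution of uniform signs has this property, and there is one with $O(\ell^d)$ atoms [1]. Let $\Gamma$ be its support.

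Fix an integer $\beta$ with
$$
\beta\big(\theta(sk+1)-sk\big)>2d+2,\tag{5.3}
$$
and set $h=\ell^{-\beta}$. Then $\beta>2d+2$, so $Nh=o(1/\ell)$. For large $\ell$ we can therefore choose disjoint sets of nodes $B_1,\dots,B_\ell\subset[1/4,3/4]^D$ with two properties. Each is a disjoint union of runs of length $2^dN$, and each contains all the nodes of a cube of side $1/(4\ell)$. Let $B$ be their union.

**Step 2: The oscillation.** The family is indexed by signs $\sigma_{iS}\in\{\pm1\}$, where $1\le i\le\ell$ and $S$ ranges over the $d$-element subsets of $\{1,\dots,\ell\}$.

Split each run in $B_i$ into $2^{d-1}N$ pairs of adjacent nodes. Label the pairs by all $(S,\varepsilon)$ with $\varepsilon\in\{\pm1\}^S$ and $\prod_{j\in S}\varepsilon_j=\sigma_{iS}$. For such a label let
$$
w=1-d+\sum_{j\in S}\varepsilon_j\xi_j ,
$$
an odd integer with $|w|<2d$. Define $v(\xi)$ on the pair as $(w,w)$ if $k\ge2$, and as $(w,-w)$ if $k=1$. Set $v=0$ outside $B$. The vector $v(\xi)$ is affine in $\xi$.

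Next choose a vector $u^0$, a bounded diagonal matrix $\Lambda\succeq0$ and a function $\psi$.

- In case (A), $u^0$ is the restriction of a fixed smooth function that vanishes on the boundary and equals $t_0$ on $[1/4,3/4]^D$. Take $\Lambda=\operatorname{diag}g'(u^0)$ and $\psi(t)=g^{(k)}(t_0)t^k/k!$.
- In case (B) with $k\ge2$, take $u^0=0$, $\Lambda=0$ and $\psi=g$.
- In case (B) with $k=1$, take $u^0=0$ and $\Lambda=1/2$ on $B$, and $u^0=-h^s$ and $\Lambda=0$ on $\Omega\setminus B$. Take $\psi(t)=|t|/2$.

For uniform $\varepsilon\in\{\pm1\}^d$, let
$$
\psi_0=\mathbb E\,\psi\Big(1-d+\sum_j\varepsilon_j\Big),\qquad \psi_1=\mathbb E\Big[\varepsilon_1\cdots\varepsilon_d\;\psi\Big(1-d+\sum_j\varepsilon_j\Big)\Big].
$$
In case (A), $\psi_1=g^{(k)}(t_0)$. In case (B), the argument of $\psi$ is positive only when all $\varepsilon_j=1$, so $\psi_1=2^{-d}$. For $k=1$ we use here that $|t|/2=\max(t,0)-t/2$ and $d\ge2$. Thus $\psi_1\ne0$ in all cases.

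Substituting $\varepsilon_j\xi_j$ for $\varepsilon_j$ shows that the mean of $\psi(v)$ over the pairs with a given $S$ is $\psi_0+\psi_1\sigma_{iS}\xi^S$. Its mean over any run in $B_i$ is therefore
$$
\psi_0+\psi_1\Phi_i(\xi),\qquad \Phi_i(\xi)=\frac1N\sum_{|S|=d}\sigma_{iS}\xi^S\in[-1,1].\tag{5.4}
$$

**Step 3: An approximate solution of rank $r$.** Let $\mathcal L=K+\Lambda$, and define
$$
\begin{aligned}
b(\xi)&=Ku^0+g(u^0)+h^s\mathcal Lv(\xi)+h^{sk}\psi_0\mathbf 1_B,\\
y(\xi)&=-h^{sk}\psi_1\sum_{i=1}^\ell\Phi_i(\xi)\,\mathcal L^{-1}\mathbf 1_{B_i},\\
\tilde x(\xi)&=u^0+h^sv(\xi)+y(\xi).
\end{aligned}
$$
The load is affine in $\xi$, with $q=\ell+1$ terms whose entries are $O(h^{-2})$. All the vectors $\tilde x(\xi)$ lie in one space of dimension at most $2\ell+1=r$. By (5.1), $\|y\|_\infty\le|\psi_1|h^{sk}/8$ and $\|y\|_1\le Ch^{sk}$.

Define $E$ by
$$
g(\tilde x)=g(u^0)+\Lambda(h^sv+y)+h^{sk}\psi(v)+E .
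$$
We claim that
$$
\|E\|_\infty\le Ch^{sk},\qquad \|E\|_{-1}\le Ch^{sk+1}.\tag{5.5}
$$

Let $k\ge2$. On $B$ we have $g(u^0+t)-g(u^0)-\Lambda t=\psi(t)+O(|t|^{k+1})$ and
$$
\psi(h^sv+y)=h^{sk}\psi(v)+O(h^{s(2k-1)}).
$$
Outside $B$ we have $E=O(y^2)$. Since $2k-1\ge k+1$, it follows that $\|E\|_\infty\le Ch^{s(k+1)}$, which implies (5.5).

Let $k=1$. Then $|y|\le h^s$, so $E=0$ outside $B$. On $B$ we have $|v|\ge1$, and hence $E=\operatorname{sign}(v)\,y/2$. Replacing $y$ by its mean on each pair changes $E$ by at most $h\|y\|_1$ in $\|\cdot\|_0$. The new function has zero sum on every pair, so (5.2) with $n_1=2$ gives (5.5).

The residual of $\tilde x$ is
$$
K\tilde x+g(\tilde x)-b=h^{sk}\Big[\psi(v)-\sum_i(\psi_0+\psi_1\Phi_i)\mathbf 1_{B_i}\Big]+E .
$$
The bracket is bounded and supported in $B$, and by (5.4) it has zero sum on each run. Since $g$ is nondecreasing, the residual also equals $(K+\Lambda')(\tilde x-x)$ for some diagonal $\Lambda'\succeq0$. Thus (5.1), (5.2) and (5.5) give, for every $\xi$,
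$$
\|x-\tilde x\|_1\le\tau:=CNh^{sk+1},\qquad \|x-\tilde x\|_\infty\le Ch^{sk}.\tag{5.6}
$$
The first bound shows that $\tau_r(X)\le\tau$, and $\tau\le1$ for large $\ell$. By the second, $x$ differs by $O(h^s)$ in the maximum norm from a fixed smooth function, namely $u^0$ in case (A) and zero in case (B). Its difference quotients of orders up to $s$ are therefore bounded independently of $\ell$. This proves assertion 1.

**Step 4: Recovering the signs.** Choose a tent function $\chi_i$ supported in $B_i$ with $(\chi_i,\mathbf 1_{B_i})=1$ and $\|\chi_i\|_1\le C\ell^2$. Then
$$
\Phi_i(\xi)=-\frac{\big(\mathcal L(\tilde x(\xi)-u^0-h^sv(\xi)),\,\chi_i\big)}{\psi_1h^{sk}} .
$$
Suppose that $(U,\omega)$ has error at most $C_0\tau^\theta$, and replace $\tilde x$ by $Uc_\omega$ in this formula. The result is a linear combination of the $R$ components of $c_\omega$ plus an affine function of $\xi$. By (5.6), its $L^2(\mu)$-distance from $\Phi_i$ is at most $C(1+C_0)\ell^2h^{-sk}\tau^\theta$.

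Consider the linear map $f\mapsto N\,(\mathbb E_\mu[f\xi^S])_{|S|=d}$ from $L^2(\mu)$ to $\mathbb R^N$. It has norm at most $N$, annihilates affine functions, and sends $\Phi_i$ to $\sigma_i=(\sigma_{iS})_S$. Let $W_\omega$ be the image of the span of the components of $c_\omega$. This subspace has dimension at most $R$ and depends only on $\omega$ and the decoder. The Euclidean distance from $\sigma_i$ to $W_\omega$ is at most
$$
C(1+C_0)N^2\ell^2h^{\theta(sk+1)-sk}.
$$
By (5.3) this is less than 1 for large $\ell$. Hence $W_\omega$ meets the open orthant with sign vector $\sigma_i$, for every $i$.

**Step 5: Counting.** An arrangement of $N$ hyperplanes in a space of dimension at most $R$ has at most $\sum_{j\le R}\binom Nj\le(N+1)^R$ regions. So $W_\omega$ meets at most $(N+1)^R$ open orthants, and one string $\omega$ serves at most $(N+1)^{R\ell}\le2^{\ell N/2}$ members of the family. The family has $2^{\ell N}$ members, so at least $2^{\ell N/2}$ strings are needed. They cannot all have length less than $\ell N/2-1$. ∎

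**Remark 5.1.** A DEIM or empirical quadrature model with $n_s$ nodes is described by $O(r(r+n_s))$ numbers. Suppose that each is stored with $(\log H)^{O(1)}$ bits. For $g(t)=t^3$ and $\theta>\theta_3$, Theorem 5.1 then forces $n_s\ge r^3/(\log r)^{O(1)}$ in the worst case, however the nodes and weights are chosen.

## 6. Conclusions

Under Assumptions 1 and 2, low rank of the solution matrix and of the load is enough to make every smooth monotone nonlinearity tractable, up to a power of the optimal error. The price of each power is known exactly for the cubic, and for smooth nonlinearities as a class. In particular, the factor $r^4$ of [15] drops to $r^2$ if the error $\tau^{2s/(2s+1)}$ is accepted, while models of size $r^4$ are needed for the error $O(\tau)$.

The lower bounds are worst-case statements at a given pair $(r,\tau)$. The hard systems have loads that oscillate on the grid scale and whose rank grows with $r$. The bounds concern the size of a reduced model, and say nothing directly about the running time of algorithms that do not form one. The algorithm has been analysed but not tested numerically.

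Two questions remain. One is the value of $\rho_g(1)$ for specific functions such as $e^t$ and $\sinh t$. The other is whether the sampled gradient of Section 4 can drive a Riemannian method that updates both factors with the same guarantee.

## Appendix A. Local polynomial estimates

Let $Q\subset\bar\Omega$ be a grid cube with $n_1$ points per side and side length $l=(n_1-1)h<2\eta\le1$. Define the mean and the projection $\pi$ as in Section 4.1. Let $|e|_{1,Q}^2$ be the part of $\|e\|_1^2$ contributed by the edges of $Q$.

**Lemma A.1.**

(i) *The projection $\pi$ has norm at most $C$ on $\ell^t(Q)$ for all $1\le t\le\infty$.*

(ii) *Under Assumption 2, $|x-\bar x|\le C\eta$ and $|x-\pi x|\le C\eta^s$ on $Q$.*

(iii) *For each integer $j\ge1$ and every grid function $e$, $\;h^D\sum_Q|e-\bar e|^{2j}\le C_j\eta^2|e|_{1,Q}^{2j}$.*

*Proof.* (i) On $n_1$ equispaced points, the maximum modulus of a polynomial of degree less than $s$ is at most $C$ times its root mean square. For bounded $n_1$ this is immediate. For large $n_1$ it follows from convergence of Riemann sums and equivalence of norms in finite dimension. Hence the entries of the one-dimensional projector are $O(1/n_1)$. Taking tensor products proves (i).

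(ii) The first bound follows from the bound on first differences. For the second, we may assume $n_1>s$, since otherwise $\pi$ is the identity. On a grid line, Newton's forward formula shows that $x$ differs by at most $Ml^s$ from its interpolant at the first $s$ points. By (i), the one-dimensional projection has error at most $C\eta^s$. In two dimensions, with $\pi_1,\pi_2$ the directional projections, write $x-\pi x=(x-\pi_1x)+\pi_1(x-\pi_2x)$.

(iii) The case $n_1=1$ is trivial. Otherwise the discrete norms and seminorms are equivalent to those of the piecewise multilinear interpolant. The Poincaré–Sobolev inequality on a cube of side $l$ gives the claim with the factor $l^{2j-D(j-1)}$. For $D\le2$ this factor is at most $l^2$. ∎

## Appendix B. Bit counts and the polynomial case

**Rounding in Theorem 2.1(a).** Write Algorithm 1 in orthonormal coordinates for $V$ and $Y$. Every stored number is bounded by $H^C$. Indeed, $1/h\le m+1$, the entries of $U$ are at most $h^{-D/2}$, $\|K_a^{\pm1/2}\|\le C/h$, and $1/\mathsf p_i\le2m'$.

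By (4.4) there are $O(\log H)$ steps. With exact or slightly perturbed data, the coordinates of $u_t$ stay in a fixed ball, and $1+\|y_t\|$ grows by at most a factor $H^C$ per step. Recall that $g,\dots,g^{(sk-1)}$ are Lipschitz. One step is therefore Lipschitz in $(u_t,y_t)$ with constant $H^C$, and in the stored numbers with constant $H^C(1+\|y_t\|)$.

A perturbation of the data is thus amplified by at most $H^{C\log H}$ in total. Keeping $O(\log^2H)$ bits of each number changes the output by at most $1/H\le\tau$. There are $O(r^\kappa\log H)$ numbers, so the size is $O(r^\kappa\log^3H)$.

**Proof of Theorem 2.1(d).** We use the polynomial $g$ without a cutoff, and take $V$ optimal for $X$. Since $D\le2$, the discrete Sobolev inequality shows that $g$ is Lipschitz from any $\|\cdot\|_1$-ball into $\|\cdot\|_0$, uniformly in $h$. So (3.1) holds on such balls, with $L$ depending on the radius.

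Testing the Galerkin equation with $u_V$ gives $\|u_V\|_1\le M\|b-g(0)\|_{-1}$. This is at most $C$, because $b=Ax+g(x)$. Hence (3.2) holds, and the Galerkin error in $\|\cdot\|_{\mathcal P}$ is at most $C\tau$.

On a fixed ball containing $u_V$, the map $u\mapsto\Pi(u-\alpha JF(u))$ is a contraction. It reaches accuracy $\tau$ in $O(\log H)$ steps. In coordinates, $JF$ is a polynomial map with $O(r^{d+1})$ coefficients, each bounded by $H^C$. Rounding as above gives a model of size $O(r^{d+1}\log^2H)$. ∎
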